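\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xcolor,algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\Clip}{Clip}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tV}{\widetilde{V}}
\newcommand{\tQ}{\widetilde{Q}}
\newcommand{\tq}{\widetilde{q}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sB}{\mathsf{B}}

\title{A Short Proof of Efficient Learning in\\ Infinite-Horizon Average-Reward Linear MDPs}
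\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Hong and Tewari that average-reward linear MDPs can be learned with regret $\widetilde{\cO}(\spn(v^*)\sqrt{d^3T})$ at a computational cost that does not depend on the number of states.
Their argument uses a moving clipping threshold, replans at every step, and ties each plan to the two before it.
We show that none of this is needed. In the earlier algorithm $\gamma$-LSCVI-UCB, it is enough to replace the minimum over all states by the minimum over visited states.
Apart from a standard confidence bound, the proof is a single one-step inequality that telescopes.
It gives the same regret bound with the same assumptions and inputs, and a smaller running time.
The change of algorithm is necessary: we give instances on which the deviation-controlled algorithm, as printed, has nearly linear regret.
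\end{abstract}

\section{Introduction}

In average-reward reinforcement learning (RL), an agent follows one unbroken trajectory and competes with the best achievable reward per step.
When the state space is large, a standard model is the linear MDP \cite{jin}, whose rewards and transitions are linear in $d$ known features.
The aim is then to make both regret and computation depend on $d$ instead of the number of states.

Wei et al.\ \cite{wei21} obtain $\widetilde{\cO}(\sqrt T)$ regret in this model from the Bellman optimality equation alone, but their method needs the solution of an intractable fixed-point problem.
Hong et al.\ \cite{hong} reach the same rate with $\gamma$-LSCVI-UCB, a discounted value iteration that clips each iterate to a short window above its minimum.
Finding that minimum takes a pass over all states.
To avoid the pass, Hong and Tewari \cite{ht} place the window using visited states only.
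They pay for this with a considerably more involved algorithm and analysis, built to keep successive plans close to each other.
This suggests the following question:
\begin{quote}
\textit{Can the minimum in $\gamma$-LSCVI-UCB simply be taken over the visited states, with no mechanism to compensate?}
\end{quote}
We show that it can. The proof rests on two observations.

\paragraph{Widening the Window in the Analysis}
Least squares reads a value function only at visited states, and there the lower clip is inactive.
The analysis may therefore lower the floor of the window without changing any regression.
The widened function is small enough at unvisited states for the regret to telescope.

\paragraph{Comparing Directly with the Bias}
We measure each iterate against the highest translate of $v^*$ that lies below it.
This gives a potential of size $\cO(\spn(v^*))$.
No induction is needed for optimism, and the optimal discounted value function never appears.

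\begin{table}[t]
\centering
\caption{Clipped value iteration for average-reward linear MDPs with $S$ states and $A$ actions}
\label{tab}
\smallskip
\small
\begin{tabular}{cccc}
\toprule
Algorithm & Threshold & Regret $\widetilde{\cO}(\cdot)$ & Computation\\
\midrule
$\gamma$-LSCVI-UCB \cite{hong} & minimum over all states & $\spn(v^*)\sqrt{d^3T}$ & $\mathrm{poly}(T,S,A,d)$\\
$\gamma$-DC-LSCVI-UCB \cite{ht} & updated at every step & see Proposition~\ref{prop:negative} & $T^3d^2A$\\
\textbf{Algorithm~\ref{alg}} & minimum over visited states & $\spn(v^*)\sqrt{d^3T}$ & $T^2d^2A\log T$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

The two closest works appear in Table~\ref{tab}.
Our algorithm is that of \cite{hong}, in the form restated in \cite{ht}, with a different threshold.
The proposal to compute thresholds from visited states, and the centering of the regression at $s_1$, come from \cite{ht}.
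Our contributions are the one-step inequality (Lemma~\ref{lem:step}) and the counterexample in Appendix~\ref{app:dc}.

\paragraph{Discounting and span constraints}
Discounted surrogates for average-reward regret go back to Wei et al.\ \cite{wei20}, and span constraints to Bartlett and Tewari \cite{regal} and Fruit et al.\ \cite{fruit}.
Clipped value iteration for linear MDPs is also studied by Chae and Lee \cite{chae} and, with constraints, by Yu et al.\ \cite{yu}. Both minimize over the whole state space.
Comparing value iterates with translates of the bias is classical when the model is known \cite{puterman}.

\paragraph{Confidence bounds}
We use the covering argument of Jin et al.\ \cite{jin}, written out in Appendix~\ref{app:conc}.
The self-normalized inequality and the device of replanning when a determinant doubles are due to Abbasi-Yadkori et al.\ \cite{abbasi}.
That inequality and the Azuma--Hoeffding bounds are the only results we import.

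\section{Preliminaries}

\paragraph{Notations}
The symbols $\vee$ and $\wedge$ denote maximum and minimum, and $[m:n]=\{m,\dots,n\}$.
We write $\Clip(x;L,U)=(x\vee L)\wedge U$, $\spn(f)=\sup f-\inf f$ and $\|x\|_\Lambda^2=x^\top\Lambda x$.
Functions are measurable, and inequalities between them are pointwise.

\subsection{Infinite-Horizon Average-Reward RL}

The MDP has a measurable state space $\cS$, a set $\cA$ of $A$ actions, a known reward $r:\cS\times\cA\to[0,1]$ and an unknown kernel $P$.
At step $t=1,\dots,T$, where $T\ge2$, the learner sees $s_t$, plays $a_t$ and moves to $s_{t+1}\sim P(\cdot|s_t,a_t)$.
Let $Pf(s,a)$ be the mean of $f$ under $P(\cdot|s,a)$.

\begin{assumption}[Bellman optimality equation]\label{as:bellman}
Some $J^*\in\mathbb{R}$ and bounded $v^*:\cS\to\mathbb{R}$ satisfy
\[
J^*+v^*(s)=\max_a\{r(s,a)+Pv^*(s,a)\}\qquad\text{for every }s\in\cS.
\]
\end{assumption}

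The regret is $R_T=\sum_{t=1}^T(J^*-r(s_t,a_t))$.
As in \cite{ht}, the learner knows a bound $H\ge\spn(v^*)$.
We translate $v^*$ so that $\sup v^*=0$, and hence $-H\le v^*\le0$.
Taking the supremum over $s$ in the Bellman equation shows that $J^*\le1$.

\subsection{Linear MDPs}

\begin{assumption}[Linear MDP \cite{jin}]\label{as:linear}
There are a known map $\varphi:\cS\times\cA\to\mathbb{R}^d$, a vector $\theta$ and a vector $\mu$ of $d$ unknown measures such that $r=\langle\varphi,\theta\rangle$ and $P(\cdot|s,a)=\langle\varphi(s,a),\mu(\cdot)\rangle$.
They satisfy $\|\varphi\|_2\le1$, $\|\theta\|_2\le\sqrt d$ and $\|\mu(\cS)\|_2\le\sqrt d$.
\end{assumption}

We fix the regularization at $\lambda=1$ and put $\varphi_t=\varphi(s_t,a_t)$ and $\Lambda_t=I+\sum_{\tau<t}\varphi_\tau\varphi_\tau^\top$.
The ridge estimate of $Pf$ is
\[
\hP_tf=f(s_1)+\langle\varphi,\widehat w_t(f)\rangle,
\qquad
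\widehat w_t(f)=\Lambda_t^{-1}\sum_{\tau<t}\varphi_\tau\bigl(f(s_{\tau+1})-f(s_1)\bigr).
\]
It depends on $f$ only through $f(s_1),\dots,f(s_t)$.

\subsection{Previous Work}\label{sec:previous}

\paragraph{The Obstacle}
The analysis of $\gamma$-LSCVI-UCB telescopes because clipping never raises a value.
If the threshold is computed from past states, clipping can raise the value of the next state.
The algorithm $\gamma$-DC-LSCVI-UCB of \cite{ht} responds by lowering the threshold and replanning.
Its analysis must then compare different plans. This takes a deviation lemma, a Bellman inequality with time lags, a double induction for optimism, and a cover for combinations of five value functions.

\paragraph{The Statement to Be Proved}
Theorem~7 of \cite{ht} asserts that, with probability at least $1-\delta$,
\begin{equation}\label{eq:target}
R_T\le\cO\Bigl(\spn(v^*)\sqrt{d^3T\log(dT/\delta)\log T}\Bigr).
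\end{equation}
Its purpose is to attain \eqref{eq:target} in time $\mathrm{poly}(T,d,A)$.
The printed statement refers to $\gamma$-LSCVI-UCB, while the surrounding text concerns $\gamma$-DC-LSCVI-UCB.
We prove \eqref{eq:target}, by one argument, both for $\gamma$-LSCVI-UCB (see Remark~\ref{rem:first}) and for a variant that runs in time $\mathrm{poly}(T,d,A)$.
We do not prove it for $\gamma$-DC-LSCVI-UCB, because for that algorithm it is false (Appendix~\ref{app:dc}).

\section{Algorithm Design and Analysis}

\subsection{Clipping over Visited States}

Algorithm~\ref{alg} runs in episodes.
At the start of each, it plans for all remaining steps, and it follows that plan until $\det\Lambda_t$ has doubled.
The new part is shown in red. Putting $\cX=\cS$ there gives $\gamma$-LSCVI-UCB.
The analysis uses only that $\cX$ contains $s_1,\dots,s_{t_k}$, so it covers both choices.

\begin{algorithm}[t]
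\caption{$\gamma$-LSCVI-UCB with clipping over visited states}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE Discount $\gamma\in[0,1)$, width $H$, bonus factor $\beta$.
\STATE Set $M\gets1/(1-\gamma)$ and $k\gets0$. Observe $s_1$.
\FOR{$t=1,\dots,T$}
  \IF{$t=1$ or $\det\Lambda_t>2\det\Lambda_{t_k}$}
    \STATE $k\gets k+1$, \ $t_k\gets t$, \ \textcolor{red}{$\cX\gets\{s_1,\dots,s_t\}$}.
    \STATE $\hP\gets\hP_t$, \ $b(\cdot,\cdot)\gets\beta\|\varphi(\cdot,\cdot)\|_{\Lambda_t^{-1}}$, \ $V_{T+1}\gets M$.
    \FOR{$u=T,T-1,\dots,t$}
      \STATE $Q_u\gets\bigl(r+\gamma(\hP V_{u+1}+b)\bigr)\wedge M$, \ $\tV_u\gets\max_aQ_u(\cdot,a)$.
      \STATE $m_u\gets\inf_{s\in\cX}\tV_u(s)$, \ $V_u\gets\Clip(\tV_u;m_u,m_u+H)$.
    \ENDFOR
  \ENDIF
  \STATE Play any $a_t\in\argmax_aQ_t(s_t,a)$ and observe $s_{t+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{A One-Step Inequality}

Fix an episode $k$, and set $\tV_{T+1}=m_{T+1}=M$.
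For $u\in[t_k:T+1]$ define, for the analysis only,
\[
W_u=\Clip(\tV_u;\,m_u-H,\,m_u+H),\qquad
c_u=\inf_{s\in\cS}\bigl(V_u(s)-v^*(s)\bigr),\qquad
\Phi_u=W_u-c_u.
\]
On $\cX$ we have $\tV_u\ge m_u$, so $W_u=V_u$ there. The regression cannot tell the two apart:
\begin{equation}\label{eq:same}
\hP W_u=\hP V_u.
\end{equation}
Since $\sup v^*=0$, we have $\inf V_u\le c_u\le\sup V_u$. Therefore
\begin{equation}\label{eq:range}
m_u\le c_u\le(m_u+H)\wedge M
\qquad\text{and}\qquad
-2H\le\Phi_u\le H.
\end{equation}
The functions $V_u$ and $W_u$ have the same parametric form, so the usual confidence bound holds for both. It is proved in Appendix~\ref{app:conc}.

\begin{lemma}\label{lem:conc}
Let $\beta=c_\beta Hd\sqrt{\log(dT/\delta)}$, where $c_\beta$ is a large enough absolute constant.
With probability at least $1-\delta/2$, in every episode $k$ and for all $u\in[t_k:T+1]$,
\[
|\hP V_u-PV_u|\le b\qquad\text{and}\qquad|\hP W_u-PW_u|\le b.
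\]
\end{lemma}

The next lemma is the main step. It uses the bound for $V$ to get optimism and the bound for $W$ to limit overestimation.

\begin{lemma}\label{lem:step}
On the event of Lemma~\ref{lem:conc}, for all $u\in[t_k:T]$, $s\in\cS$ and $a\in\argmax Q_u(s,\cdot)$,
\[
J^*-r(s,a)\le P\Phi_{u+1}(s,a)-\Phi_u(s)+2b(s,a)+2(1-\gamma)H.
\]
\end{lemma}

\begin{proof}
Let $\alpha=J^*+\gamma c_{u+1}$, and note that $\alpha\le1+\gamma M=M$.
We have $\hP V_{u+1}+b\ge PV_{u+1}\ge Pv^*+c_{u+1}$.
Also $\gamma Pv^*\ge Pv^*$, because $v^*\le0$.
The Bellman equation now gives
\begin{equation}\label{eq:opt}
\tV_u\ge(v^*+\alpha)\wedge M=v^*+\alpha\ge\alpha-H.
\end{equation}
In particular $m_u+H\ge\alpha$.
Hence $V_u\ge\tV_u\wedge(m_u+H)\ge v^*+\alpha$, which says that $c_u\ge\alpha$.
Using this, then $c_u\ge m_u$, and then \eqref{eq:opt}, we obtain at every state, visited or not,
\[
\Phi_u\le(\tV_u-c_u)\vee(m_u-H-c_u)\le(\tV_u-\alpha)\vee(-H)=\tV_u-\alpha.
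\]
By \eqref{eq:same}, $\hP V_{u+1}=\hP W_{u+1}\le PW_{u+1}+b$. Since $a$ is greedy at $s$,
\[
\Phi_u(s)\le Q_u(s,a)-\alpha\le r(s,a)-J^*+\gamma P\Phi_{u+1}(s,a)+2b(s,a).
\]
Finally, $\gamma P\Phi_{u+1}\le P\Phi_{u+1}+2(1-\gamma)H$ by \eqref{eq:range}.
\end{proof}

\subsection{Regret Analysis}

Let $K$ be the number of episodes.
The eigenvalues of $\Lambda_T$ are at most $T$, so $2^{K-1}\le\det\Lambda_T\le T^d$. Thus $K\le T\wedge(1+d\log_2T)$.
Let $E_k$ be the set of steps in episode $k$, and let $\Phi^k_u$ be the potentials of that episode.
Summing Lemma~\ref{lem:step} with $(u,s,a)=(t,s_t,a_t)$ gives
\begin{align*}
R_T\le{}&\underbrace{\sum_k\sum_{t\in E_k}\bigl(\Phi^k_{t+1}(s_{t+1})-\Phi^k_t(s_t)\bigr)}_{(a)}
+\underbrace{\sum_k\sum_{t\in E_k}\bigl(P\Phi^k_{t+1}(s_t,a_t)-\Phi^k_{t+1}(s_{t+1})\bigr)}_{(b)}\\
&+2\beta\underbrace{\sum_k\sum_{t\in E_k}\|\varphi_t\|_{\Lambda_{t_k}^{-1}}}_{(c)}+\,2(1-\gamma)HT.
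\end{align*}

\paragraph{Bounding (a)}
Each inner sum telescopes and is at most $3H$ by \eqref{eq:range}. So $(a)\le3HK\le3H\sqrt{KT}$.

\paragraph{Bounding (b)}
The episode containing $t$ and its potentials are determined before $s_{t+1}$ is drawn, and $\spn(\Phi^k_{t+1})\le2H$.
By Azuma--Hoeffding, $(b)\le H\sqrt{2T\log(2/\delta)}$ with probability at least $1-\delta/2$.

\paragraph{Bounding (c)}
Let $e$ be the last step of episode $k$.
As $\det(I+B)\ge1+\operatorname{tr}B$ for positive semidefinite $B$,
\[
2\ge\frac{\det\Lambda_e}{\det\Lambda_{t_k}}\ge1+\sum_{t=t_k}^{e-1}\|\varphi_t\|^2_{\Lambda_{t_k}^{-1}}.
\]
The term for $t=e$ is at most $1$, so
\begin{equation}\label{eq:episode}
\sum_{t\in E_k}\|\varphi_t\|^2_{\Lambda_{t_k}^{-1}}\le2.
\end{equation}
By Cauchy--Schwarz, $(c)\le\sqrt{2KT}$.

\medskip
With $\gamma=1-1/\sqrt T$, a union bound shows that with probability at least $1-\delta$,
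\[
R_T\le(3H+2\sqrt2\,\beta)\sqrt{T(1+d\log_2T)}+H\sqrt{2T\log(2/\delta)}+2H\sqrt T.
\]
This proves the main result.

\begin{theorem}\label{thm}
Let Assumptions~\ref{as:bellman} and~\ref{as:linear} hold, and let $\delta\in(0,1)$ and $H\ge\spn(v^*)$.
Run Algorithm~\ref{alg}, as written or with $\cX=\cS$, using $\gamma=1-1/\sqrt T$ and $\beta=c_\beta Hd\sqrt{\log(dT/\delta)}$, where $c_\beta$ is the constant of Lemma~\ref{lem:conc}.
Then, with probability at least $1-\delta$,
\[
R_T\le\cO\Bigl(H\sqrt{d^3T\log(dT/\delta)\log T}\Bigr),
\]
with an absolute implied constant.
The choice $H=2\spn(v^*)$ gives the inputs and the bound \eqref{eq:target} of \cite[Theorem~7]{ht}.
\end{theorem}

\begin{remark}\label{rem:first}
The listing of $\gamma$-LSCVI-UCB in \cite{ht} skips the first plan and acts arbitrarily during episode~1.
Since $1=\langle\varphi,\mu(\cS)\rangle\le\sqrt d\,\|\varphi\|_2$, inequality \eqref{eq:episode} limits that episode to $2d$ steps.
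Our proof applies to the other episodes unchanged, so that listing incurs at most $2d$ more regret.
This term is absorbed when $\spn(v^*)=\Omega(1)$, as is the additive $\sqrt T$ in the proof in \cite{ht}.
Theorem~\ref{thm} itself needs no lower bound on the span.
\end{remark}

\subsection{Computational Complexity}

Each $Q_u$ is stored as the vector $\widehat w_{t_k}(V_{u+1})$ and the number $V_{u+1}(s_1)$, together with the shared matrix $\Lambda_{t_k}^{-1}$.
Planning evaluates these functions only at visited states.
In each episode, the bonuses on $\cX\times\cA$ and the vectors $\Lambda_{t_k}^{-1}\varphi_\tau$ are computed once, in $\cO(Td^2A)$ arithmetic operations.
Each of the at most $T$ backups then takes $\cO(TdA)$ operations.
Acting, and updating $\Lambda_t^{-1}$ and $\det\Lambda_t$ by rank-one formulas, takes $\cO(d^2A)$ per step.
The total is
\[
\cO\bigl(K(Td^2A+T^2dA)\bigr)=\cO(T^2d^2A\log T),
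\]
whatever the size of $\cS$. The corresponding count in \cite{ht} is $\cO(T^3d^2A)$.

\section{Conclusion}

Clipping at the minimum over visited states preserves the regret bound of clipped value iteration and removes the state space from its running time.
The reason is that the regression cannot distinguish the clipped function from one with a lower floor, and the latter telescopes.
Lemma~\ref{lem:step} uses linearity only through the confidence bound, so it may also be of use with other regression methods.

\begin{thebibliography}{99}
\small
\bibitem{abbasi} Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem{regal} P.~Bartlett and A.~Tewari. REGAL: a regularization based algorithm for reinforcement learning in weakly communicating MDPs. \emph{UAI}, 2009.
\bibitem{chae} W.~Chae and D.~Lee. Provably efficient infinite-horizon average-reward reinforcement learning with linear function approximation. arXiv:2409.10772, 2024.
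\bibitem{fruit} R.~Fruit, M.~Pirotta, A.~Lazaric and R.~Ortner. Efficient bias-span-constrained exploration-exploitation in reinforcement learning. \emph{ICML}, 2018.
\bibitem{hong} K.~Hong, W.~Chae, Y.~Zhang, D.~Lee and A.~Tewari. Reinforcement learning for infinite-horizon average-reward linear MDPs via approximation by discounted-reward MDPs. \emph{AISTATS}, 2025.
\bibitem{ht} K.~Hong and A.~Tewari. A computationally efficient algorithm for infinite-horizon average-reward linear MDPs. \emph{ICML}, 2025. All statements and listings are cited from arXiv:2504.11997.
\bibitem{jin} C.~Jin, Z.~Yang, Z.~Wang and M.~I.~Jordan. Provably efficient reinforcement learning with linear function approximation. \emph{COLT}, 2020.
\bibitem{ortner} R.~Ortner. Online regret bounds for Markov decision processes with deterministic transitions. \emph{Theoretical Computer Science} 411, 2010.
\bibitem{puterman} M.~L.~Puterman. \emph{Markov Decision Processes}. Wiley, 1994.
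\bibitem{wei21} C.-Y.~Wei, M.~Jafarnia-Jahromi, H.~Luo and R.~Jain. Learning infinite-horizon average-reward MDPs with linear function approximation. \emph{AISTATS}, 2021.
\bibitem{wei20} C.-Y.~Wei, M.~Jafarnia-Jahromi, H.~Luo, H.~Sharma and R.~Jain. Model-free reinforcement learning in infinite-horizon average-reward Markov decision processes. \emph{ICML}, 2020.
\bibitem{yu} K.~Yu, B.~Baek and D.~Lee. Learning weakly communicating average-reward CMDPs: strong duality and improved regret. arXiv:2605.11586, 2026.
\end{thebibliography}

\appendix

\section{Concentration Inequalities}\label{app:conc}

\begin{lemma}[Theorem 1 in \cite{abbasi}]\label{lem:self}
Let $\varphi_t\in\mathbb{R}^d$ be $\mathcal{F}_{t-1}$-measurable. Let $\eta_t$ be $\mathcal{F}_t$-measurable and, given $\mathcal{F}_{t-1}$, centered and $H$-subgaussian.
Put $\Lambda_t=I+\sum_{\tau<t}\varphi_\tau\varphi_\tau^\top$.
With probability at least $1-\delta'$, for all $t$,
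\[
\Bigl\|\sum_{\tau<t}\varphi_\tau\eta_\tau\Bigr\|^2_{\Lambda_t^{-1}}\le H^2\bigl(\log\det\Lambda_t+2\log(1/\delta')\bigr).
\]
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:conc}}

If $H=0$, all the functions concerned are constant and the error is zero. Assume $H>0$, and write $\iota=\log(dT/\delta)\ge\log2$.

\paragraph{The error}
For bounded $f$, let $w_f=\int(f-f(s_1))\,d\mu$ and $Z_t(f)=\sum_{\tau<t}\varphi_\tau\bigl(f(s_{\tau+1})-Pf(s_\tau,a_\tau)\bigr)$.
Then $Pf=f(s_1)+\langle\varphi,w_f\rangle$, so $\Lambda_t\widehat w_t(f)=Z_t(f)+(\Lambda_t-I)w_f$. Hence
\begin{equation}\label{eq:error}
\hP_tf-Pf=\varphi^\top\Lambda_t^{-1}\bigl(Z_t(f)-w_f\bigr),
\qquad\text{where }\|w_f\|_2\le\sqrt d\,\spn(f).
\end{equation}
It suffices to show that $\|Z_{t_k}(f)\|_{\Lambda_{t_k}^{-1}}+2H\sqrt d\le\beta$ for $f\in\{V_u,W_u\}$.
Adding a constant to $f$ does not change $Z_t(f)$.

\paragraph{The class}
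For $u\le T$ we have $\tV_u=(g+\mathrm{const})\wedge M$, where
\[
g(s)=\max_a\bigl\{r(s,a)-J^*+\langle w,\varphi(s,a)\rangle+\|B\varphi(s,a)\|_2\bigr\},
\]
with $w=\gamma\widehat w_{t_k}(V_{u+1})$ and $B=\gamma\beta\Lambda_{t_k}^{-1/2}$.
Here $\|w\|_2\le HT$ and $\|B\|_{\mathrm{op}}\le\beta$.
The cap $M$ merges with the upper end of the clipping window.
So, up to additive constants, $V_u$ and $W_u$ have the form
\begin{equation}\label{eq:class}
\Clip(g-y;0,z),\qquad y\in\mathbb{R},\quad z\in[0,2H].
\end{equation}
The case $u=T+1$ is covered by $z=0$.
The Bellman equation gives $|\max_ar(s,a)-J^*|\le H$.
Thus $|g|\le R-2H$ for $R=(T+3)H+\beta$, and truncating $y$ to $[-R,R]$ leaves \eqref{eq:class} unchanged.

\paragraph{The net}
The $n=d^2+d+2$ coordinates of $(w,B,y,z)$ now lie in $[-R,R]$, and \eqref{eq:class} is $1$-Lipschitz in each of them, uniformly in $s$.
Round each toward zero to a multiple of $H/(nT)$.
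This moves the function by at most $H/T$, and so moves $Z_t$ by at most $2H$ in norm.
The rounded functions take values in $[0,2H]$ and belong to a deterministic set of size $N\le(1+2nTR/H)^n$.
In particular, $\log N=\cO(d^2(\iota+\log(1+c_\beta)))$.

Apply Lemma~\ref{lem:self} to each function in this set with $\delta'=\delta/(2N)$; the noise is $H$-subgaussian by Hoeffding's lemma.
With probability at least $1-\delta/2$, for all $t\le T$ and all the functions $f$ above,
\[
\|Z_t(f)\|_{\Lambda_t^{-1}}+2H\sqrt d
\le H\sqrt{d\log T+2\log(2N/\delta)}+2H+2H\sqrt d
\le CHd\sqrt{\iota+\log(1+c_\beta)},
\]
where $C$ is absolute. Since $\iota\ge\log2$, this is at most $\beta=c_\beta Hd\sqrt\iota$ once $c_\beta$ exceeds an absolute constant. \qed

\section{Negative Result for Deviation-Controlled Value Iteration}\label{app:dc}

This appendix is not used in the proof of Theorem~\ref{thm}. It justifies the last claim of Section~\ref{sec:previous}.

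Let $b_t=\beta\|\varphi\|_{\Lambda_t^{-1}}$.
At each step $t$, $\gamma$-DC-LSCVI-UCB \cite[Algorithm~2]{ht} starts from $V^t_{T+1}=M$ and computes, for $u=T,\dots,t$,
\begin{gather*}
\tQ^t_u=\bigl(r+\gamma(\hP_tV^t_{u+1}+b_t)\bigr)\wedge M,\qquad
Q^t_u=\Clip(\tQ^t_u;L^t_u,U^t_u),\\
L^t_u=\max_{j=1,2}\bigl(\tQ^{t-j}_u-m_{t-j}+m_t\bigr),\qquad
U^t_u=\min_{j=1,2}\tQ^{t-j}_u,\\
\tV^t_u=\max_aQ^t_u(\cdot,a),\qquad
V^t_u=\Clip(\tV^t_u;m_t,m_t+H).
\end{gather*}
It acts greedily for $Q^t_t$ and sets $m_{t+1}=m_t\wedge\tV^t_{t+1}(s_{t+1})$.
Initially $m_1=\tQ^0_u=\tQ^{-1}_u=M$ and $m_0=m_{-1}=\infty$.

We work with the loss $\ell=1-r$ and the \emph{deficits} $\tq=M-\tQ$, $q=M-Q$, $x=M-V$ and $\rho_t=M-m_t$.
As long as $\rho_t\le H$, the recursion reads
\begin{gather}
\tq^t_u=\bigl(\ell+\gamma(\hP_tx^t_{u+1}-b_t)\bigr)\vee0,\qquad
x^t_u=\rho_t\wedge\min_aq^t_u(\cdot,a),\qquad
\rho_{t+1}=\rho_t\vee\min_aq^t_{t+1}(s_{t+1},a),\notag\\
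\tq^{t-1}_u\vee\tq^{t-2}_u\le q^t_u\le\tq^t_u\vee\tq^{t-1}_u\vee\tq^{t-2}_u.\label{eq:lag}
\end{gather}
If $\rho_t=\rho_{t-1}$, then $L^t_u\ge U^t_u$, and the first inequality in \eqref{eq:lag} is an equality.

\subsection{Failure of the Deviation Lemma}

Lemma~3 of \cite{ht} states that $|\tV^{t+1}_u-\tV^t_u|\le m_{t-1}-m_{t+1}$.
Its proof uses $L^t_u\le Q^t_u\le U^t_u$, which is impossible when $L^t_u>U^t_u$.
For a counterexample, take one action and two states with one-hot features and rewards $0$ and $1$. Both states lead to the first, which is $s_1$. Here $\spn(v^*)=1$.
While $\rho_t=0$, we have $\tq^t_u(s_1)=(1-\gamma\beta/\sqrt t)\vee0$.
Let $n$ be the first $t$ for which this is positive. With the prescribed inputs and large $T$, we have $2\le n<T$.
By \eqref{eq:lag}, $q^t_u(s_1)=0$ for $t\le n$, so $m_{n-1}=m_{n+1}=M$.
Yet $q^{n+1}_u(s_1)>0$, which contradicts the lemma at $t=n$.

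\subsection{Failure of the Regret Bound}

It is known that frequent replanning can harm an optimistic learner \cite{ortner}.
In the example below, a negative regression weight makes the estimated value of a bad state oscillate, and the threshold update only ever samples its peaks.

\begin{proposition}\label{prop:negative}
Fix $c_\beta>0$ and $\delta\in(0,1)$.
For all large $T$ there is an MDP satisfying Assumptions~\ref{as:bellman} and~\ref{as:linear}, with $d=2500$ and $\spn(v^*)=1/\log T$, on which the following holds.
Run $\gamma$-DC-LSCVI-UCB with the inputs of \cite[Theorem~7]{ht}, breaking ties by a fixed order of the actions.
Then $R_T=\Omega(T/\log^7T)$ with probability $1-o(1)$.
\end{proposition}

\begin{proof}
Put $h=1/\log T$, $p=h^3$ and $\epsilon=ph/2$.
The span will be $h$, so $H=2h$ and $\beta=\Theta(\sqrt h)$.
The initial state is $\sI$. Ties favor the action listed first, and action sets are padded with copies.
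\begin{center}
\small
\begin{tabular}{ccccc}
\toprule
State & Action & Feature & Loss $\ell$ & Next state\\
\midrule
$\sI$ & & $e_3$ & $0$ & $\sB$\\
$\sB$ & loop & $e_1/32$ & $\gamma\beta/\sqrt{2046}$ & $\sB$\\
$\sB$ & exit & $e_4/2+he_5$ & $h$ & $1$\\
$\sB$ & decoy & $(e_2-e_1)/2$ & $3h+\gamma\beta\sqrt{3/8}$ & $\sB$\\
$1$ & & $e_6$ & $0$ & $2$\\
$2$ & risky & $e_7$ & $0$ & $\sB$ with probability $p$, otherwise $3$\\
$2$ & safe & $e_8$ & $\epsilon$ & $3$\\
$3$ & & $e_4/2$ & $0$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
The table determines nonnegative measures $\mu_1,\dots,\mu_8$ of masses $32,34,1,2,0,1,1,1$.
It also gives $\theta_5=-1$ and $0\le\theta_i\le\mu_i(\cS)$ for $i\ne5$.
With all other coordinates zero, Assumption~\ref{as:linear} holds.
Assumption~\ref{as:bellman} holds with
\[
J^*=1-\epsilon/3,\qquad
v^*(\sI,\sB,1,2,3)=(\epsilon/3-h,\,-h,\,-\epsilon/3,\,-2\epsilon/3,\,0).
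\]
In the Bellman equation at state $2$, risky falls short of the maximum by $ph-\epsilon=\epsilon$.

\emph{Estimates valid while $\rho_t\le h$.}
Only risky has a random outcome. So $Z_t(x)$ is a multiple of $e_7$, which is an eigenvector of $\Lambda_t$ orthogonal to all other features.
For every other action, \eqref{eq:error} gives $|\hP_tx-Px|\le h\sqrt d\,\|\varphi\|_{\Lambda_t^{-1}}\le b_t$, and hence
\begin{equation}\label{eq:det}
\ell+\gamma Px^t_{u+1}-2b_t\le\tq^t_u\le\ell+\gamma Px^t_{u+1}.
\end{equation}
After $N$ plays of risky, its estimate $\hP_tx$ is the average of $x$ over $\sI$ and the $N$ observed successors, and its bonus is $\beta/\sqrt{N+1}$.
It follows that every action with zero loss has $q^t_u\le\rho_t$. Thus $\rho$ can grow only on arrival at $\sB$.
Also $x^t_u(\sI)=0$, since the estimate at $\sI$ is at most $h$ and the bonus is at least $\beta/\sqrt2$.

\emph{Up to the first return to $\sB$.}
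Initially $\rho_t=0$ and $x=0$, and exit has deficit $0$ because of its bonus.
After $j$ plays, loop has bonus $\beta/\sqrt{1024+j}$, so its $\tq$ is zero exactly when $j\le1022$.
With the lag in \eqref{eq:lag}, the learner plays loop exactly $1024$ times and then exits.
From then on, as long as neither loop nor decoy is played, the first two diagonal entries of $\Lambda_t$ are $2$ and $1$, and the first two entries of $\widehat w_t(x)$ are $16x(\sB)$ and $0$. Therefore
\begin{equation}\label{eq:decoy}
\tq^t_u(\text{loop})\ge\gamma\beta\bigl(2046^{-1/2}-2048^{-1/2}\bigr)\ge3h,
\qquad
\tq^t_u(\text{decoy})=\bigl(3h-8\gamma x^t_{u+1}(\sB)\bigr)\vee0.
\end{equation}
The learner now cycles through $1,2,3$, playing risky, until it returns to $\sB$ at some time $\sigma$.
With probability $1-o(1)$ we have $h^{-2}\le\sigma\le\sqrt T$, and we assume this.

For $t\ge\sigma-2$, state $3$ has been visited $\Omega(h^{-2})$ times, so exit has bonus $\cO(\beta h)=o(h)$.
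By \eqref{eq:det}, its $\tq^t_u$ then lies in $[h/2,2h]$. It is at most $h$ for all $t<\sigma$.
Hence $\rho_\sigma\in[h/2,h]$.
Moreover, for all $u\in[\sigma:T]$, the function $x^\sigma_u$ equals $\rho_\sigma$ at $\sB$ and vanishes elsewhere.
At $\sB$ this follows from \eqref{eq:lag}, because bonuses decrease with time.
Elsewhere it follows by backward induction on $u$, using \eqref{eq:det} at states $1$ and $3$, and $h/(N+1)\le\beta/\sqrt{N+1}$ for risky.

\emph{After the first return.}
We show by induction on $t$, for $\sigma\le t\le T/3$, that $\rho_t=\rho_\sigma$ and that only exit is played at $\sB$.
While this holds, the learner can be at $\sB$ only at times $t\equiv\sigma\pmod3$.
Also $q^t_u=\tq^{t-1}_u\vee\tq^{t-2}_u$ for $t>\sigma$.
So $x^t_u$ is determined by $x^{t-1}_{u+1}$ and $x^{t-2}_{u+1}$, and it is the same function $x^t$ for all $u\in[t:T-t]$.

By \eqref{eq:decoy}, $x^t(\sB)=0$ if both $x^{t-1}(\sB)$ and $x^{t-2}(\sB)$ are at least $h/2$, and $x^t(\sB)\ge h/2$ if either is zero.
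Since $x^{\sigma-1}(\sB)=0$ and $x^\sigma(\sB)\ge h/2$, the value $x^t(\sB)$ vanishes exactly when $t\equiv\sigma-1\pmod3$.
Hence every arrival at $\sB$ at a time $t\ge\sigma$ has $x^{t-1}(\sB)=0$.
For $t>\sigma$, this means that the arrival leaves $\rho$ unchanged.
For $t\ge\sigma$, it means that decoy, like loop, has deficit at least $3h$, so exit is played.
This completes the induction.

\emph{The regret.}
Suppose safe is played at a time $t\le T/3$, after at least $\sqrt T$ earlier plays.
The bonuses along the safe cycle are then $\cO(T^{-1/4})=o(\epsilon)$.
Applying \eqref{eq:lag} and \eqref{eq:det} at states $2$, $3$ and $1$ in turn gives
\[
x^t(2)\ge\epsilon+x^{t-1}(3)-o(\epsilon)\ge\epsilon+x^{t-2}(1)-o(\epsilon)\ge x^{t-3}(2)+\epsilon/2.
\]
As $0\le x\le h$, this can happen on at most $2h/\epsilon=4/p$ consecutive visits to state $2$.
So risky is played $\Omega(pT)$ times.
By the Bellman equation,
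\[
R_T\ge\epsilon\cdot\#\{t:a_t=\text{risky}\}+\sum_{t=1}^T\bigl(Pv^*(s_t,a_t)-v^*(s_t)\bigr).
\]
The last sum is within $h$ of a martingale of variance at most $h^2T$, so it exceeds $-\sqrt T$ with probability $1-o(1)$.
Thus $R_T=\Omega(\epsilon pT)=\Omega(T/\log^7T)$.
\end{proof}

The example has small span. We do not know whether $\gamma$-DC-LSCVI-UCB satisfies \eqref{eq:target} on instances with $\spn(v^*)\ge1$, although its deviation lemma fails there too.

\end{document}
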